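# Generalized Belief Propagation on Large Half-Overlapping Cubes: Strong Spatial Mixing Guarantees Stability in Three Dimensions but Not in Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized belief propagation (GBP) is the message-passing form of Kikuchi's cluster variation method. It is expected to become exact when its regions are much larger than the correlation length. However, on redundant region graphs the iteration often fails to converge, and it is not clear that larger regions help.

In this work we study the simplified GBP equations of Wang and Zhou on their region graph, in which cubes of side $n$ overlap by one half. Consider a bounded nearest-neighbour model with strong spatial mixing in two or three dimensions, and let $n$ be large. We prove that the undamped iteration, started from uniform messages and swept along the lattice axes in a suitable order, converges geometrically. The errors of the marginals and of the free energy density are exponentially small in $n$, uniformly in the system size. This covers the Ising ferromagnet in arbitrary bounded fields at every temperature above the true critical temperature. In each dimension $d\ge4$, by contrast, we construct a strongly mixing periodic ferromagnet whose exact marginals form an unstable fixed point for arbitrarily large $n$, whatever the update order and damping. The Kikuchi free energy has no local minimum near them. The same failure occurs in three dimensions if the cubes are shifted by a fixed step instead of by half their side.

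## 1. Introduction

The cluster variation method [1] approximates the entropy of a lattice system by a signed sum of entropies of overlapping regions. Yedidia, Freeman and Weiss [2] showed that its stationary points can be sought by generalized belief propagation; see [3] for a review. The method rests on a simple expectation: once the regions exceed the correlation length, there should be a stable solution close to the true marginals, and message passing should find it.

Wang and Zhou [4] derived GBP from the partition function and removed redundant factors from its equations. They applied the resulting simplified GBP (SGBP) to squares and cubes that overlap by one half, and they expected the accuracy to improve when the regions are enlarged at fixed topology. They also pointed out two difficulties. The correction $\Delta F$ to their free energy is discarded without rigorous justification, and iterating all the equations without damping is unstable even at infinite temperature. Related convergence problems are reported in [5]. Recent work on tensor networks notes that larger regions can make convergence harder [6].

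Earlier rigorous results address parts of this problem. Schlijper [7] proved convergence of the variational free energy for particular cluster hierarchies in two dimensions. Double-loop algorithms [8] reach a stationary point but do not control its error. Convergence of message passing is known for ferromagnets on certain graphs built from motifs [9], and for ordinary belief propagation (BP) on tensor networks in a perturbative regime [10]. Under strong spatial mixing, marginals and free energies can be approximated by other methods [11, 12], which do not solve the GBP equations.

In this work we decide whether strong spatial mixing is enough for SGBP on the region graphs of [4] with large regions. In two and three dimensions it is (Theorem 1). No weak-coupling assumption is made, so by an inequality of Ding, Song and Sun [13] the result covers the whole high-temperature phase of the three-dimensional Ising model. In four or more dimensions it is not enough. Nor is it enough in three dimensions for the customary choice of all translates of a cube (Theorem 2).

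The dimension enters for the following reason. Adjacent regions touch along edges and corners, and the correlations across these junctions do not weaken as the regions grow. They allow perturbations of the messages to circulate. For half-overlapping cubes in at most three dimensions we reduce this circulation to motion around a single loop, where it decays. In the other cases the perturbations can branch. This mirrors the known contrast between BP on one loop and BP on several loops [14].

Section 2 defines the model and the region graphs, and section 3 gives the SGBP equations and Theorem 1. Section 4 proves convergence, and section 5 constructs the unstable examples. Section 6 treats the Ising and Edwards-Anderson models, and section 7 concludes.

## 2. The general model system

### 2.1. Energy and free energy

The vertices form the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$. Distances are measured in the maximum norm. Each vertex $i$ has a state $x_i$ with $q$ possible values, and
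$$H(x)=\sum_iE_i(x_i)+\sum_{(i,j)}E_{ij}(x_i,x_j). \tag{1}$$
The second sum is over nearest neighbours, and each $E_{ij}$ is symmetric. We assume $\beta|E_i|,\beta|E_{ij}|\le b$. Translation invariance is not required.

A *box* $\Delta$ is a product of arcs, with $\Delta=\Lambda$ allowed. Let $\psi_\Delta$ be the product of the Boltzmann factors of the vertices and bonds inside $\Delta$. Let $p^\Delta\propto\psi_\Delta$ be the corresponding distribution, with expectation $\mathbb E^\Delta$. The equilibrium distribution is $p=p^\Lambda$, and the free energy is $F=-\beta^{-1}\ln\sum_x\psi_\Lambda(x)$.

For a set $U$ of vertices, $p_U$ is the marginal on $U$ and $\mathcal H_U$ is the space of functions of $x_U$. We write $P_U$ for conditional expectation given $x_U$ under $p$. The symbol $\|f\|$ denotes the maximum norm, and $\|f\|_{r|Y}$ the $L^r$ norm under $p(\cdot|x_Y)$. Inequalities between the latter norms are meant for every $x_Y$.

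### 2.2. Spatial mixing

The system has *strong spatial mixing* if
$$\left|\ln\frac{p^\Delta(x_i,x_j|x_Y)}{p^\Delta(x_i|x_Y)\,p^\Delta(x_j|x_Y)}\right|\le C_0e^{-\kappa|i-j|} \tag{2}$$
for all boxes $\Delta$, all distinct $i,j\in\Delta$, all $Y\subset\Delta\setminus\{i,j\}$ and all states. This is a form of the Dobrushin-Shlosman condition [15]. The correlation length $1/\kappa$ may be arbitrarily large.

Below, $C,c>0$ and $\theta\in(0,1)$ depend only on $d,q,b,C_0,\kappa$ and may change from line to line.

Let $U,V,Y\subset\Delta$ be disjoint, with $U$ and $V$ at distance at least $D$. Summing (2) along the chain rule gives
$$\left|\ln\frac{p^\Delta(x_U,x_V|x_Y)}{p^\Delta(x_U|x_Y)\,p^\Delta(x_V|x_Y)}\right|\le C|U|e^{-\kappa D/2}. \tag{3}$$
Hence, if $f\in\mathcal H_S$, $Y\subset Y'$, and $S\setminus Y$ is at distance at least $D>0$ from $Y'\setminus Y$, then
$$\|P_{Y'}f-P_Yf\|\le C|S|e^{-\kappa D/2}\|f\|. \tag{4}$$
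We also need an estimate for sets that touch.

**Lemma 1.** *Under (2) there is a constant $\rho\in(0,1)$ such that, for all disjoint $U,V,Y$, all $f\in\mathcal H_{U\cup Y}$ and all $r\ge2$,*
$$\|P_{V\cup Y}f-P_Yf\|_{2|Y}\le\rho\,\|f-P_Yf\|_{2|Y}, \tag{5}$$
$$\|P_{V\cup Y}f\|_{r/\rho\,|Y}\le\|f\|_{r|Y}. \tag{6}$$

*Proof.* We use the block factorization of entropy, introduced in [16], in the form of [17, Theorem 1.7]. That theorem concerns a spin system of bounded degree. It assumes that, under all pinnings, the one-vertex marginals are bounded below and the largest eigenvalue of the influence matrix is bounded above. This matrix has entries $p(x_j=a'|x_i=a)-p(x_j=a')$ for $i\ne j$, and zero for $i=j$. For two sets $B_1,B_2$ covering the system, the conclusion is
$$\operatorname{Ent}\phi\le C\,\big(\mathbb E\operatorname{Ent}_{B_1}\phi+\mathbb E\operatorname{Ent}_{B_2}\phi\big),\qquad \phi\ge0.$$
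Here $\operatorname{Ent}\phi=\mathbb E[\phi\ln(\phi/\mathbb E\phi)]$, and $\operatorname{Ent}_B$ is the same quantity conditional on the states outside $B$. The constant depends only on the degree and the two bounds.

The theorem applies to $p(\cdot|x_Y)$, because (2) bounds the absolute row sums of the influence matrices. We work with this measure and suppress $Y$. Taking for $B_1,B_2$ the complements of $U,V$, and assuming $C\ge2$, we obtain
$$\operatorname{Ent}P_U\phi+\operatorname{Ent}P_V\phi\le(1+\rho)\operatorname{Ent}\phi,\qquad \rho=1-1/C.$$

We now use the duality of [18]. For positive $u\in\mathcal H_U$ and $v\in\mathcal H_V$, put $\phi=uv/\mathbb E[uv]$. The last inequality and the Gibbs variational principle give
$$\ln\mathbb E[uv]=\mathbb E[\phi\ln u]+\mathbb E[\phi\ln v]-\operatorname{Ent}\phi\le\ln\|u\|_{1+\rho}+\ln\|v\|_{1+\rho}.$$
Expanding to second order around $u=v=1$ gives (5). Taking the supremum over $v$ gives $\|P_Vu\|_{(1+\rho)/\rho}\le\|u\|_{1+\rho}$. With $u=|f|^{r/(1+\rho)}$, Jensen's inequality then gives (6). ∎

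### 2.3. Region graph representation

Choose a side $n$ and a step $s$ that divides both $n$ and $L$, with $n\ge2s$ and $L\ge4n$. Define arcs, indexed modulo $2L/s$, by
$$I_{2j+1}=[js,js+n),\qquad I_{2j}=I_{2j-1}\cap I_{2j+1}.$$
A region is a box $I_{\alpha_1}\times\dots\times I_{\alpha_d}$, identified with its index vector $\alpha$. Let $e_k$ be the unit vectors of the index space. If $\nu_k$ is even, then $\nu$ has the two parents $\nu\pm e_k$ along axis $k$. The counting number $c_\alpha$ is $+1$ or $-1$ according as $\alpha$ has an even or odd number of even indices.

We call this region graph $R(n,s)$. Its regions are unions of *blocks*, the cubes of side $s$ that tile $\Lambda$. The graphs of [4] are $R(n,n/2)$, while $R(n,1)$ uses all translates of a cube.

If a nonempty set $S$ lies in some region, the regions containing it form a product of runs of consecutive indices. Each run begins and ends with an odd index. These regions therefore form a connected subgraph, and $\sum_{\alpha\supset S}c_\alpha=1$.

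Moreover, let $B$ be a box with sides at most $n-s+1$, and let $\varphi$ be a set function with $\varphi(\emptyset)=0$. Then
$$\sum_\alpha c_\alpha\varphi(\alpha\cap B)=\varphi(B). \tag{7}$$
It suffices to check this on one axis. An arc that meets $B$ without containing it cuts $B$ at exactly one place. The two arcs that end at that place from the same side have the same intersection with $B$ and opposite signs. Only the arcs containing $B$ remain, and their signs sum to one.

## 3. Simplified generalized belief propagation (SGBP) equations

Each edge $\mu\to\nu$ carries a positive normalized message $m_{\mu\to\nu}(x_\nu)$. In GBP it enters the weight of every region that contains $\nu$ but not $\mu$. The rule of [4] deletes it from a region whose boundary also contains an ancestor of $\mu$.

On $R(n,s)$ write $\mu=\nu-\sigma e_k$ with $\sigma=\pm1$. The deletion occurs exactly for the regions that are longer than $\nu$ along an axis other than $k$. The message therefore survives only in $\nu$ and $\nu+\sigma e_k$, and the normalized weights, or *beliefs*, are
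$$\omega_\alpha=\frac{\psi_\alpha}{z_\alpha}\prod_{(\nu,\sigma,k):\ \alpha\in\{\nu,\nu+\sigma e_k\}}m_{\nu-\sigma e_k\to\nu}. \tag{8}$$
The approximate free energy is $F_0=-\beta^{-1}\sum_\alpha c_\alpha\ln z_\alpha$. With $\Delta F=F-F_0$ we have, for any messages and every $x$,
$$\prod_\alpha\omega_\alpha(x_\alpha)^{c_\alpha}=p(x)\,e^{-\beta\Delta F}. \tag{9}$$

The SGBP equations require the beliefs to be *consistent*: $\sum_{x_\mu\setminus x_\nu}\omega_\mu=\omega_\nu$ on every edge. They are iterated through
$$m_{\mu\to\nu}\ \leftarrow\ \text{const}\times m_{\mu\to\nu}\left(\frac{\sum_{x_\mu\setminus x_\nu}\omega_\mu}{\omega_\nu}\right)^{\eta},\qquad 0<\eta\le1. \tag{10}$$
The undamped update, $\eta=1$, solves the equation of an edge for the message on that edge. A *sweep* along axis $k$ applies it simultaneously to all edges along that axis. We use the periodic order of sweeps
$$1,2,1,2,\dots\quad(d=2),\qquad\qquad 3,1,3,2,\ 3,1,3,2,\dots\quad(d=3). \tag{11}$$

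We describe beliefs by the family $g=(g_\alpha)$, where $g_\alpha$ is $\ln(\omega_\alpha/p_\alpha)$ minus its mean under $p$. Let $\mathcal G$ be the space of families of mean-zero functions $g_\alpha\in\mathcal H_\alpha$, with $\|g\|=\max_\alpha\|g_\alpha\|$.

For $\nu_k$ even and mean-zero $f\in\mathcal H_\nu$, the *generator* $\langle\nu,\sigma k;f\rangle$ is the family equal to $f$ on $\nu$ and $\nu+\sigma e_k$, and zero elsewhere. We say that it points along axis $k$. Multiplying $m_{\nu-\sigma e_k\to\nu}$ by $e^f$ adds this generator to $g$. All generators lie in
$$\mathcal N=\Big\{g\in\mathcal G:\ \sum_\alpha c_\alpha g_\alpha=0\Big\}.$$
The next lemma is a quantitative SGBP version of a known property of GBP reparametrizations [19].

**Lemma 2.** *Every $g\in\mathcal N$ is a sum of generators, one for each edge, whose functions have norm at most $C\|g\|$. Here $C$ depends only on $d$ and $n/s$.*

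*Proof.* Fix a reference configuration. By inclusion-exclusion, $g_\alpha=\sum_Sg_\alpha^S$, where $S$ runs over the sets of blocks of $\alpha$. The term $g^S_\alpha$ depends only on $S$ and vanishes when any block of $S$ is in its reference state. It satisfies $\|g^S_\alpha\|\le2^{|S|}\|g\|$. The expansion is unique, so $\sum_{\alpha\supset S}c_\alpha g_\alpha^S=0$.

For nonempty $S$, take a spanning tree of the regions containing $S$. Remove its leaves one at a time, each time subtracting the function at the leaf from both the leaf and its neighbour. Neighbours have opposite counting numbers, so the signed sum is preserved and the last region is left with zero. This represents $g$ up to constants. Subtracting the means completes the proof. ∎

Thus positive consistent beliefs come from a solution of the SGBP equations if and only if $\prod_\alpha\omega_\alpha^{c_\alpha}\propto p$. Such beliefs are stationary for the Kikuchi free energy
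$$\mathcal F(\omega)=\sum_\alpha c_\alpha\sum_{x_\alpha}\omega_\alpha\ln(\omega_\alpha/\psi_\alpha)$$
on the set of consistent beliefs, because the two contributions of each message to the first variation cancel. The second variation is
$$\sum_\alpha c_\alpha\sum_{x_\alpha}(\delta\omega_\alpha)^2/\omega_\alpha. \tag{12}$$

A sweep along axis $k$ adds to $g$ the generators with functions $\ln P_\nu e^{g_{\nu-\sigma e_k}}-g_\nu$, minus their means. This map fixes $g=0$, and its first two derivatives are bounded by $C$ for $\|g\|\le1$. Its derivative at $0$ is
$$T_kg=g+\sum_{\nu:\ \nu_k\text{ even}}\ \sum_{\sigma=\pm1}\big\langle\nu,\sigma k;\ P_\nu g_{\nu-\sigma e_k}-g_\nu\big\rangle. \tag{13}$$

A fixed point is *linearly stable* if, under the linearized iteration, the effect on the beliefs of every perturbation of the messages tends to zero.

**Theorem 1.** *Let $d\in\{2,3\}$ and assume (2). There are constants $n_0,C,c>0$ and $\theta<1$, depending only on $d,q,b,C_0,\kappa$, with the following properties. Let $n\ge n_0$ be even and let $L\ge4n$ be a multiple of $n/2$. On $R(n,n/2)$, let $\omega^t$ be the beliefs after $t$ undamped sweeps in the order (11), starting from uniform messages.*

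*(a) The messages converge to a linearly stable solution of the SGBP equations, with beliefs $\omega^*$. For all regions $\alpha$ and all $t\ge4$,*
$$\|\ln(\omega^t_\alpha/p_\alpha)\|\le Ce^{-cn},\qquad\|\ln(\omega^t_\alpha/\omega^*_\alpha)\|\le Ce^{-cn}\theta^t .$$

*(b) For all $t\ge4$, and at the fixed point, $\beta|\Delta F|\le CNe^{-cn}$.*

*(c) If (2) holds with the same constants at all inverse temperatures in $[0,\beta]$, then $\omega^*$ is a local minimum of $\mathcal F$ with positive definite Hessian.*

## 4. Convergence on half-overlapping regions

In this section $s=\ell=n/2$ is large, so each side of a region is one or two blocks long. We write $A$ for a quantity of the form $\exp(C\ln^2\ell)$.

We first show that four sweeps bring the beliefs exponentially close to the true marginals. The main task is then to show that the remaining error does not grow. We do this for the linearized sweeps, first near one region and then on the whole graph.

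### 4.1. The first four sweeps

**Lemma 3.** *After four sweeps, $\|g\|\le Ce^{-c\ell}$.*

*Proof.* Write $u\simeq v$ if $u/v$ is within a factor $\exp(Ce^{-c\ell})$ of a constant. Let $\hat\alpha$ be the box obtained by extending $\alpha$, at both ends of each axis, by one block for every sweep already made along that axis. We claim that $\omega_\alpha\simeq p^{\hat\alpha}_\alpha$ during the first four sweeps. Initially this is an equality.

Consider a sweep along axis $k$, with hats referring to the time before it. Let $\Delta$ be the extension of $\alpha$ after the sweep. Summing over the two slabs of $\Delta\setminus\hat\alpha$ produces positive functions $w_-$ and $w_+$ of the first and last layers of vertices of $\hat\alpha$. These layers are at distance at least $\ell-1$, so by (3)
$$p^\Delta_\alpha/p^{\hat\alpha}_\alpha\ \propto\ \mathbb E^{\hat\alpha}[w_-w_+|x_\alpha]\ \simeq\ \mathbb E^{\hat\alpha}[w_-|x_\alpha]\;\mathbb E^{\hat\alpha}[w_+|x_\alpha].$$

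Let $\nu=\alpha$ if $\alpha_k$ is even and $\nu=\alpha+e_k$ otherwise, and put $\mu=\nu+e_k$. By the induction hypothesis, the sweep multiplies $m_{\mu\to\nu}$ by a factor
$$\simeq p_\nu^{\hat\mu}/p_\nu^{\hat\nu}\ \propto\ \mathbb E^{\hat\nu}[w_+|x_\nu].$$
If $\nu=\alpha$, this is the required factor. Otherwise $\hat\alpha$ is $\hat\nu$ with one more slab at its lower end. Summing over that slab gives a positive function $w$ of the first layer of $\hat\nu$, and two uses of (3) give
$$\mathbb E^{\hat\alpha}[w_+|x_\alpha]\simeq\mathbb E^{\hat\alpha}[w_+|x_\nu]=\frac{\mathbb E^{\hat\nu}[ww_+|x_\nu]}{\mathbb E^{\hat\nu}[w|x_\nu]}\simeq\mathbb E^{\hat\nu}[w_+|x_\nu].$$
The message from the other side supplies the factor with $w_-$. This proves the claim.

After four sweeps, the outer layer of $\hat\alpha$ is at distance at least $\ell$ from $\alpha$. Summing over $\Lambda\setminus\hat\alpha$ and using (3) once more gives $p_\alpha\simeq p_\alpha^{\hat\alpha}$. ∎

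### 4.2. Perturbations that circle a region

Call axis $k$ *free* for a region $\gamma$ if $\gamma_k$ is even. Given two free axes $j,k$, a *circuit* around $\gamma$ is a sequence $\nu_1,\nu_2,\dots$ taken alternately from $\{\gamma\pm e_j\}$ and $\{\gamma\pm e_k\}$. Consecutive members intersect exactly in $\gamma$.

For $d=3$ and a region $\tau$ with $\tau_3$ even, put
$$\Pi_\tau=P_{\tau+e_3}+P_{\tau-e_3}-P_\tau,\qquad\mathcal K_\tau=\mathcal H_{\tau+e_3}+\mathcal H_{\tau-e_3}.$$

**Lemma 4.** *(a) For a circuit around $\gamma$, let $\Gamma_t=P_{\nu_t}-P_\gamma$. For every function $f$ and $2\le r\le\infty$,*
$$\|\Gamma_t\cdots\Gamma_1f\|_{r|\gamma}\le\ell^C\rho^t\|f\|_{r|\gamma}.$$

*(b) Let $d=3$, let $\gamma$ be a block, and let the circuit use axes 1 and 2. If $f_t=(\Pi_{\nu_t}-\Pi_\gamma)f_{t-1}$, then $\|f_t\|\le A\theta^t\|f_0\|$.*

*Proof of (a).* Every configuration of a region that agrees with $x_\gamma$ has conditional probability at least $e^{-Cn^d}$. For a function $u$ on a region this gives
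$$\|u\|_{\infty|\gamma}\le C\|u\|_{r|\gamma}\qquad(r\ge n^d). \tag{14}$$
Choose $t_0=O(\ln\ell)$ with $2\rho^{-t_0}\ge n^d$.

We have $\Gamma_t\cdots\Gamma_1=P_{\nu_t}\cdots P_{\nu_1}(1-P_\gamma)$. Its norm is at most $2$, which suffices for $t\le t_0$. For larger $t$, each of the factors numbered $2,\dots,t-t_0$ gains $\rho$ in $L^2$, by (5). The last $t_0$ factors map $L^2$ into $L^\infty$ with norm at most $C$, by (6) and (14).

*Proof of (b).* Fix $x_\gamma$. In the first two steps, norms and distances are those of $L^2(p(\cdot|x_\gamma))$ unless stated otherwise.

*Step 1: an angle bound.* Let $\nu,\nu'$ be consecutive members of the circuit. We claim that
$$\operatorname{dist}(f,\mathcal K_\gamma)\le C\|f-f'\|_2\qquad\text{for } f\in\mathcal K_\nu,\ f'\in\mathcal K_{\nu'}. \tag{15}$$
Let $B_\pm=(\gamma\pm e_3)\setminus\gamma$ be the blocks above and below $\gamma$. Put $Y=\gamma\cup B_+\cup B_-$ and $h=P_Yf$. Outside $Y$, the functions $f$ and $f'$ depend on disjoint sets. By (5),
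$$\|f-f'\|_2^2\ge(1-\rho^2)\|f-h\|_2^2 .$$
It remains to prove $\operatorname{dist}(h,\mathcal K_\gamma)\le C\|f-h\|_2$.

Cut the block $\nu\setminus\gamma$ along axis 3 into slices $X_-,X_0,X_+$, each of height at least $\lfloor\ell/3\rfloor$. Put $U_\pm=X_\pm\cup\big((\nu\pm e_3)\setminus\nu\big)$, so that $B_\pm\subset U_\pm$. Fix the states in $X_0$, and let $\bar p$ be the product of the conditional laws of $x_{U_+}$ and $x_{U_-}$.

By (3), for large $\ell$, the measure $\bar p$ is within a factor $2$ of $p(x_{U_+},x_{U_-}|x_\gamma,x_{X_0})$. Likewise, its marginal on $B_+\cup B_-$ is within a factor $2$ of $p(x_{B_+},x_{B_-}|x_\gamma)$.

On the two factors of $L^2(\bar p)$, let $Q_\pm$ be the identity minus conditional expectation given $x_{X_\pm}$. A function in $\mathcal H_{\nu+e_3}$ depends on $U_-$ only through $X_-$, and similarly with the signs reversed. Hence $Q_+\otimes Q_-$ annihilates $\mathcal K_\nu$, which contains $\mathcal K_\gamma$.

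Write $h=h_0+h_1$, where $h_0\in\mathcal K_\gamma$ and $h_1$ has $\bar p$-mean zero in each of $x_{B_+}$ and $x_{B_-}$ separately. By (5), $Q_\pm$ is bounded below by $\sqrt{1-\rho^2}$ on mean-zero functions of $x_{B_\pm}$. Such lower bounds multiply under tensor products. Therefore, in $L^2(\bar p)$,
$$(1-\rho^2)\|h_1\|_2\le\|(Q_+\otimes Q_-)h_1\|_2=\|(Q_+\otimes Q_-)(h-f)\|_2\le\|h-f\|_2 .$$
The two comparisons of measures now give
$$\operatorname{dist}(h,\mathcal K_\gamma)^2\le C\,\mathbb E[(h-f)^2|x_\gamma,x_{X_0}].$$
Averaging over $x_{X_0}$ proves (15).

*Step 2: decay in $L^2$.* Let $\bar\Pi_\tau$ be the orthogonal projection onto $\mathcal K_\tau$. Take $f'=\bar\Pi_{\nu'}f$ in (15). Pythagoras' theorem gives
$$\|(\bar\Pi_{\nu'}-\bar\Pi_\gamma)f\|_2^2\le(1-C^{-2})\|f\|_2^2\qquad(f\in\mathcal K_\nu).$$
By (3), the product of the two orthogonal projections $P_{\tau\pm e_3}-P_\tau$ has norm at most $Ce^{-c\ell}$. Their sum is therefore within $Ce^{-c\ell}$ of the projection onto the sum of their ranges. In other words, $\Pi_\tau$ is within $Ce^{-c\ell}$ of $\bar\Pi_\tau$. Since $f_t\in\mathcal K_{\nu_t}$ for $t\ge1$, we obtain $\|f_t\|_2\le C\theta^t\|f_0\|$. We may take $\theta>\rho$.

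*Step 3: from $L^2$ to $L^\infty$.* For $\sigma\in\{-1,0,1\}$ put $\Gamma_t^\sigma=P_{\nu_t+\sigma e_3}-P_{\gamma+\sigma e_3}$, with the overall sign reversed when $\sigma=0$. Put $f_t^\sigma=\Gamma_t^\sigma f_{t-1}$. Then $f_t=\sum_\sigma f_t^\sigma$, and for $t\ge2$
$$f_t^\sigma=\Gamma_t^\sigma f_{t-1}^\sigma+\sum_{\sigma'\ne\sigma}\Gamma_t^\sigma f_{t-1}^{\sigma'}. \tag{16}$$
Let $a_r(t)=\max_\sigma\|f_t^\sigma\|_{r|\gamma}$.

For $\sigma'\ne\sigma$, the regions $\nu_{t-1}+\sigma'e_3$ and $\nu_t+\sigma e_3$ intersect only in $\gamma$. By (6), the sum in (16) has $L^{r/\rho}$ norm at most $4a_r(t-1)$. Products of the $\Gamma^\sigma_t$ with fixed $\sigma$ are bounded by part (a), applied around $\gamma+\sigma e_3$ and averaged over the additional block. Iterating (16) in its first term therefore gives
$$a_{r/\rho}(t)\le\ell^C\Big[\rho^t\|f_0\|+\sum_{i=2}^t\rho^{t-i}a_r(i-1)\Big].$$

Step 2 gives $a_2(t)\le C\theta^t\|f_0\|$. Since $\theta>\rho$, each passage from $r$ to $r/\rho$ keeps the rate $\theta$ and costs a factor $\ell^C$. After $t_0=O(\ln\ell)$ passages, (14) completes the proof. ∎

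### 4.3. The linearized sweeps near one region

Let $M$ be the multiple of $4$ in $[\ell^{1/3},\ell^{1/3}+4)$. We follow a generator with function $f$ for at most $M$ sweeps. An error is *negligible*, written $\approx$, if it is at most $C^Me^{-c\ell/M}\|f\|$. Negligible errors stay negligible when multiplied by $C^M$, and for large $\ell$ they are smaller than $\theta^M\|f\|$.

The *star* of $\gamma$ is the set of regions containing $\gamma$. For a family $g$ supported on the star, let $T_k^\gamma g$ be the restriction of $T_kg$ to the star.

If $k$ is not free, $T_k^\gamma$ is the identity. If $k$ is free, the star splits into lines $(\tau-e_k,\tau,\tau+e_k)$, and (13) acts on each line by
$$(g_-,g_0,g_+)\mapsto(g_-+\delta_+,\ g_0+\delta_++\delta_-,\ g_++\delta_-),\qquad\delta_\pm=P_\tau g_\pm-g_0. \tag{17}$$
This map is idempotent, and it annihilates the generators that point along axis $k$.

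**Lemma 5.** *Let $d\le3$, and take a generator with function $f$ supported on the star of $\gamma$. Apply the maps $T_k^\gamma$ for any $t\le M$ consecutive terms of (11). The result has norm at most $A\theta^t\|f\|$.*

*Proof.* The generator points along a free axis. If there is only one free axis, the generator is annihilated within four sweeps.

*Two free axes.* Call them $j$ and $k$. By idempotence, the order (11) amounts to alternating them at least $t/2-2$ times. For $\epsilon,\sigma=\pm1$, formula (17) gives
$$T_j^\gamma\langle\gamma,\sigma k;f\rangle=-\sum_{\epsilon'\in\{-1,0,1\}}\langle\gamma+\epsilon'e_j,\sigma k;f\rangle \tag{18}$$
and
$$\begin{aligned}T_j^\gamma\langle\gamma+\epsilon e_j,\sigma k;f\rangle={}&\langle\gamma+\epsilon e_j,\sigma k;f\rangle+\langle\gamma,\sigma k;P_\gamma f\rangle+\langle\gamma-\epsilon e_j,\sigma k;P_\gamma f\rangle\\&+\langle\gamma+\sigma e_k,-\epsilon j;\,(P_{\gamma+\sigma e_k}-P_\gamma)f\rangle.\end{aligned} \tag{19}$$
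The next map $T_k^\gamma$ annihilates every term except the last one in (19). It acts on that term by (19) with the axes exchanged.

Thus a single generator travels along a circuit around $\gamma$, and its function is successively acted on by $\Gamma_1,\Gamma_2,\dots$. At any time at most three other generators are present, with functions bounded by its previous one. Lemma 4(a) gives the result.

*Three free axes.* Now $\gamma$ is a block. For the nine regions $\tau=\gamma+\epsilon_1e_1+\epsilon_2e_2$, with $\epsilon_1,\epsilon_2\in\{-1,0,1\}$, define
$$(\mathcal Sg)_\tau=g_{\tau+e_3}+g_{\tau-e_3}-g_\tau,\qquad(\mathcal Ly)_{\tau+\sigma e_3}=P_{\tau+\sigma e_3}\,y_\tau\quad(\sigma=-1,0,1).$$
By (4), $P_{\tau\pm e_3}u\approx P_\tau u$ for $u\in\mathcal H_{\tau\mp e_3}$. This has two consequences:
$$T_3^\gamma\approx\mathcal{LS},\qquad\Pi_\tau u\approx u\quad\text{for }u\in\mathcal H_{\tau\pm e_3}. \tag{20}$$

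For $k=1,2$, let $\mathcal T_k$ act on families $(y_\tau)$ by (17), with $\Pi_\tau$ in place of $P_\tau$. Apply (17) to $\mathcal{LS}g$ in each of the three layers $\sigma$, and take the signed sum of the layers. By (20) this gives
$$\mathcal S\,T_k^\gamma T_3^\gamma\approx\mathcal T_k\,\mathcal S\qquad(k=1,2).$$
So under the order (11) the family $\mathcal Sg$ evolves by alternating $\mathcal T_1$ and $\mathcal T_2$. After each sweep along axis 3, $g$ is recovered from $\mathcal Sg$ through $\mathcal L$.

We may assume that the first sweep is along axis 3, since one sweep turns a generator into at most four. The map $\mathcal S$ sends a generator along axis 3 to zero. It sends any other generator to plus or minus a family of the same two-term form on the nine regions $\tau$.

Identities (18) and (19) use only linearity, so they hold for $\mathcal T_j$ with $\Pi$ in place of $P$. By (20), $\mathcal T_k$ annihilates the resulting generators along axis $k$ up to negligible errors. The argument for two axes therefore applies, now with Lemma 4(b). ∎

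### 4.4. The linearized sweeps on the whole region graph

**Lemma 6.** *Let $d\le3$ and $g\in\mathcal N$. Apply the maps $T_k$ for any $t\le M$ consecutive terms of (11). The result has norm at most $A\theta^t\|g\|$.*

*Proof.* Expand $g$ by Lemma 2. Only $C(t+1)^d$ of its generators can affect a given region in $t$ sweeps, and polynomial factors in $t$ can be absorbed by increasing $\theta$. So it suffices to treat one generator $\langle\nu,\sigma k;f\rangle$.

For a family $g$ supported on the star of $\gamma$, formula (13) reads
$$T_kg=T_k^\gamma g+\sum\langle\alpha+\sigma e_k,\sigma k;\,P_{\alpha+\sigma e_k}g_\alpha\rangle. \tag{21}$$
The sum is over signs $\sigma$ and regions $\alpha$ of the star such that $\alpha_k$ is odd and $\alpha+\sigma e_k$ is outside the star.

Give the initial generator the centre $\gamma=\nu$, and let it evolve under the maps $T_k^\gamma$. At each sweep it emits the boundedly many generators in (21). These are of two kinds.

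- If $\gamma_k$ is odd, an emitted generator is supported on the star of $\gamma+\sigma e_k$. We give it this centre, which has one more free axis, and treat it in the same way.
- If $\gamma_k$ is even, we say that the generator *escapes*, and we let it evolve under the full maps $T_k$.

This is an exact decomposition of the evolution. We show that an escaping generator becomes negligible within four sweeps.

Every function in the decomposition is a sum of at most $C^M$ words $\pm P_{\alpha^i}\cdots P_{\alpha^1}f$ with $i\le M$. Put $\alpha^0=\nu$. A word attached to the centre $\gamma$ contains, for every axis $j$, a region $\alpha^l$ with $\alpha^l_j=\gamma_j$. This holds initially because of $\alpha^0$. When the centre changes, the factor $P_{\alpha+\sigma e_k}$ in (21) supplies the new index.

Put $S_0=\alpha^0$, and let $S_l$ consist of the vertices of $\alpha^l$ within distance $\ell/(4M)$ of $S_{l-1}$. By (4),
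$$P_{\alpha^i}\cdots P_{\alpha^1}f\approx P_{S_i}\cdots P_{S_1}f.$$
The right side has mean zero, and it depends only on vertices within distance $\ell/4$ of every $\alpha^l$.

Now let $\langle\tau,\sigma k;u\rangle$ escape from the centre $\gamma$, so that $\tau_k=\gamma_k+2\sigma$. Up to negligible errors, $u$ and all later words built from it depend only on vertices whose $k$th coordinate is within $\ell/4$ of $I_{\gamma_k}$. Such vertices are at distance at least $\ell/2$ from the slab with $k$th index $\tau_k+2\sigma$. For any such word $u'$ and any region $\alpha$ with $\alpha_k=\tau_k$, (4) therefore gives
$$P_{\alpha+\sigma e_k}u'\approx P_\alpha u',\qquad P_{\alpha+2\sigma e_k}u'\approx0. \tag{22}$$

Sweeps along the other axes act separately on the layers with $k$th index $\tau_k$ and $\tau_k+\sigma$. By the first relation in (22), they keep these two layers equal up to negligible errors. So the family remains a sum of boundedly many generators $\langle\alpha,\sigma k;u'\rangle$ with $\alpha_k=\tau_k$. A sweep along $k$ comes within four steps, and by (13) and (22)
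$$T_k\langle\alpha,\sigma k;u'\rangle=\langle\alpha+2\sigma e_k,\sigma k;\,P_{\alpha+2\sigma e_k}u'\rangle\approx0 .$$

Every other contribution at time $t$ arises from at most $d$ changes of centre, possibly followed by an escape during the last four sweeps. There are at most $C(t+1)^d$ such histories. Applying Lemma 5 between the changes bounds each of them by $CA^{d+1}\theta^t\|f\|$. Summing proves the lemma. ∎

### 4.5. The fixed point and its free energy

*Proof of Theorem 1(a).* Let $\Psi$ be the composition of the first $M$ nonlinear sweeps, and let $W$ be its derivative at $0$. Since $M\gg\ln^2\ell$, Lemma 6 gives, after increasing $\theta$,
$$\|Wg\|\le\tfrac12\theta^M\|g\|\qquad(g\in\mathcal N). \tag{23}$$

We first construct a consistent solution. Let $\mathcal C$ be the space of $u\in\mathcal G$ with $P_\nu u_\mu=u_\nu$ on every edge. By Lemma 2, it is the orthogonal complement of $\mathcal N$ for the nondegenerate bilinear form $\sum_\alpha c_\alpha\mathbb E[u_\alpha g_\alpha]$. The map $W$ is the identity on $\mathcal C$, so (23) gives $\mathcal C\cap\mathcal N=\{0\}$. Counting dimensions, $\mathcal G=\mathcal C\oplus\mathcal N$.

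Since $Wg-g\in\mathcal N$, the projection onto $\mathcal C$ along $\mathcal N$ is
$$\mathcal Pg=g+\sum_{i\ge0}W^i(Wg-g),\qquad\text{so that }\ \|\mathcal P\|\le C^M.$$

For $u\in\mathcal C$ with $\|u\|\le\frac12$, the beliefs $p_\alpha(1+u_\alpha)$ are consistent. Their coordinates are $u+\chi(u)$, where $\chi(0)=0$ and the derivative of $\chi$ has norm at most $C\|u\|$. Let $g^t$ be the coordinates after $t$ sweeps. By Lemma 3, the map
$$u\mapsto\mathcal P\big(g^4-\chi(u)\big)$$
is a contraction of the ball of radius $2\|\mathcal P\|\,\|g^4\|\le C^Me^{-c\ell}$ in $\mathcal C$. Its fixed point gives consistent beliefs $\omega^*$ whose coordinates satisfy
$$\|g^*\|\le C^Me^{-c\ell},\qquad g^4-g^*\in\mathcal N .$$

Every sweep fixes $g^*$ and changes any family by an element of $\mathcal N$. On a ball of radius $C^Me^{-c\ell}$, the derivative of $\Psi$ differs from $W$ by at most $C^Me^{-c\ell}$, with a larger $C$. For large $\ell$ this is below $\frac12\theta^M$. By (23), $\Psi$ therefore reduces the distance to $g^*$ by a factor $\theta^M$ on the part of $g^*+\mathcal N$ inside this ball. Hence
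$$\|g^t-g^*\|\le C^Me^{-c\ell}\theta^t\qquad(t\ge4),$$
and the fixed point is linearly stable. Since $M=o(\ell)$, the factor $C^M$ is absorbed by reducing $c$.

The logarithms of the update factors in (10) are then summable in $t$. So the messages converge as well, and their limit solves the SGBP equations.

*Proof of (b).* By (9) and part (a), it suffices to show that
$$\Big|\sum_\alpha c_\alpha\ln p_\alpha(x_\alpha)-\ln p(x)\Big|\le CNe^{-c\ell}.$$
Order the vertices and expand each logarithm by the chain rule, as in [12]. Let $B_i$ be the cube of radius $\lfloor\ell/2\rfloor$ around $i$. In each term belonging to vertex $i$, drop the conditioning outside $B_i$. By (3) this costs at most $Ce^{-c\ell}$, and there are at most $3^d+1$ such terms for each vertex.

The truncated terms cancel exactly by (7). Here we take $\varphi(S)=\ln p(x_i|\{x_j:j\in S,\ j<i\})$ if $i\in S$, and $\varphi(S)=0$ otherwise.

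*Proof of (c).* Suppose that $\delta\omega_\alpha=\omega_\alpha^*v_\alpha$ is a null vector of the Hessian (12). Pair it with the consistent variations $p_\alpha u_\alpha$, $u\in\mathcal C$. This shows that $v$, with its means subtracted, lies in $\mathcal N$.

The same family is tangent to the manifold of consistent beliefs, which $\Psi$ fixes pointwise. It is therefore fixed by the derivative of $\Psi$ at $g^*$, which is a strict contraction on $\mathcal N$. So each $v_\alpha$ is constant, and normalization forces $\delta\omega=0$.

The Hessian is thus nondegenerate throughout $[0,\beta]$. It depends continuously on the inverse temperature, because the iterates do and their convergence is uniform.

At $\beta=0$ the beliefs are uniform. Expand a variation $u\in\mathcal C$ in an orthonormal product basis whose one-vertex factors include the constant function. By consistency, a basis function with support $S$ has the same coefficient in all regions containing $S$. Since $\sum_{\alpha\supset S}c_\alpha=1$, the form (12) is the sum of the squared coefficients. It is positive definite at $0$, and hence on all of $[0,\beta]$. ∎

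## 5. Instability in higher dimensions and for small steps

We now show that Theorem 1 fails if either the dimension or the overlap is changed.

**Theorem 2.** *Consider either of the following families of region graphs $R(n,s)$:*

*(i) $d\ge4$, $s=n/2$, and $n$ any multiple of $6$;*

*(ii) $d=3$, $s\ge1$ fixed, and $n/s\in\{9,13,17,\dots\}$.*

*There is a periodic zero-field Ising model with couplings $J_{ij}\in\{0,1\}$, independent of $n$, that has strong spatial mixing at every temperature. There is also $\beta_*<\infty$ such that the following holds for all $\beta>\beta_*$, all $n$ in the family, and all $L\ge4n$ divisible by $s$ and by the period.*

*(a) The exact marginals are the beliefs of an SGBP fixed point. This fixed point is linearly unstable for every damping $\eta\in(0,1]$ and every sequential or parallel schedule that updates each edge at least once per round.*

*(b) No local minimum of $\mathcal F$ satisfies $\|\ln(\omega_\alpha/p_\alpha)\|\le1/20$ for all $\alpha$.*

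### 5.1. The models

We partition the lattice periodically into finite connected *clusters*. We set $J_{ij}=1$ within a cluster and $J_{ij}=0$ between clusters. Vertices not mentioned below are clusters of size one. Different clusters are independent under any conditioning, so (2) holds with constants that are uniform on bounded intervals of $\beta$.

We mark a few clusters, and we let $\mathcal X$ be the set of regions that meet every marked cluster. We arrange that each member of $\mathcal X$ has at most one even index. Since parents of members are members, $\mathcal X$ is then a graph. Its nodes are maximal regions, with $c_\alpha=1$. Its links are the regions with one even index, with $c_\alpha=-1$, each joining its two parents.

*Case (i).* First let $d=4$, and put $\ell=n/2$. We mark five clusters:
$$\{\ell-1,\ell\}^4\setminus\{(\ell-1,\dots,\ell-1)\},$$
$$\{y:\ y_j=1,\ \text{the other three coordinates lie in }\{-1,0\}\text{ and are not all }0\},\qquad j=1,\dots,4.$$
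Since $3$ divides $\ell$, their translates by $3\mathbb Z^4$ are disjoint and do not depend on $\ell$. These translates define the model.

Each side of a region in $\mathcal X$ meets both $\{-1,0\}$ and $\{\ell-1,\ell\}$. So the region contains the block $[0,\ell)^4$, and its index vector lies in $\{-1,0,1\}^4$. The first cluster requires at least one index $+1$. The other four together require at least two indices $-1$. Thus $\mathcal X$ has $6+4=10$ nodes and $12$ links.

For $d>4$, give these clusters the coordinate $1$ on each further axis and use the translates by $3\mathbb Z^d$. Mark in addition the isolated vertex $(1,1,1,1,\ell+1,\dots,\ell+1)$. This forces every further index to equal $1$, and leaves the same graph.

*Case (ii).* Use blocks as units of length and put $r=n/s$. Write $|y|_1$ for the sum of the coordinates, and let
$$G=\{y\in\mathbb Z^3:\ y\ge0,\ |y|_1\in\{2,3\}\}.$$
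This set of blocks is connected and lies in $[0,3]^3$. The clusters are its translates by $4\mathbb Z^3$. We mark $G$ and $G+(r-1)(1,1,1)$.

Write the sides of a region as $[a_k,a'_k+r-1]$. Then $a_k'=a_k$ for an odd index and $a_k'=a_k-1$ for an even index. The region meets both marked clusters if and only if
$$a'\ge0,\qquad2\le|a'|_1\le|a|_1\le3 .$$
So it has at most one even index, and $\mathcal X$ has $6+10=16$ nodes and $6\times3=18$ links.

In both cases $\mathcal X$ is a fixed graph with at least $9/8$ times as many links as nodes. Let $\pi$ be the probability that the spins agree within each marked cluster. It does not depend on $n$ or $L$, and it tends to $1$ as $\beta\to\infty$.

### 5.2. Proof of Theorem 2

*Part (b).* Let $\phi$ be a product of one spin from each marked cluster. The variation $\delta\omega_\alpha=p_\alpha P_\alpha\phi$ is consistent, and it vanishes for $\alpha\notin\mathcal X$.

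For $\alpha\in\mathcal X$, let $\phi'$ be a product of the same kind with all its spins in $\alpha$. Then $\mathbb E[\phi\phi']\ge2\pi-1$. For $\pi\ge\frac12$, the Cauchy-Schwarz inequality gives
$$(2\pi-1)^2\le\mathbb E[(P_\alpha\phi)^2]\le1 .$$
At any beliefs as in (b), the second variation (12) is therefore at most
$$e^{1/20}\,\#\text{nodes}-e^{-1/20}(2\pi-1)^2\,\#\text{links}.$$
Since $e^{1/10}<9/8$, this is negative for large $\beta$.

*Part (a).* Applying (7) to each cluster gives $\prod_\alpha p_\alpha^{c_\alpha}=p$. By Lemma 2, the exact marginals come from an SGBP fixed point.

Let $\mathcal O_\alpha$ be the cone generated by the products $\prod_Ku_K(x_{\alpha\cap K})$. Here $K$ runs over the marked clusters, and each $u_K$ is odd and nondecreasing. The cone is $\{0\}$ for $\alpha\notin\mathcal X$. By independence of the clusters, spin-flip symmetry and ferromagnetic monotonicity, $P_\nu$ maps $\mathcal O_\alpha$ into $\mathcal O_\nu$.

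Every $f\in\mathcal O_\alpha$ satisfies $|f|\le f(+)$, its value at the all-plus configuration. Let $\nu\in\mathcal X$. Given that all spins in $\nu$ are plus, all marked clusters are entirely plus with probability at least $\pi$. Hence
$$(P_\nu f)(+)\ge(2\pi-1)f(+). \tag{24}$$

Perturb $\ln m_{\mu\to\nu}$ by $f_{\mu\to\nu}\in\mathcal O_\nu$. The linearization of (10) adds $\eta(P_\nu g_\mu-g_\nu)$ to $f_{\mu\to\nu}$. For $\nu\notin\mathcal X$ both terms vanish. For a link $\nu$ of $\mathcal X$, formula (8) gives
$$f_{\mu\to\nu}\ \leftarrow\ (1-\eta)f_{\mu\to\nu}+\eta\sum_{\nu'}P_\nu f_{\mu'\to\nu'}. \tag{25}$$
The sum is over the links $\nu'\ne\nu$ at the node $\mu$, and $\mu'$ is the other end of $\nu'$. In particular the cones are preserved.

The sum in (25) follows the non-backtracking matrix of $\mathcal X$, as in ordinary BP [14]. Since $\mathcal X$ has more links than nodes, one of its components has at least two independent cycles. The matrix therefore has a Perron eigenvalue $\lambda>1$, with a nonnegative eigenvector $v$. Take $\beta$ so large that $\lambda'=(2\pi-1)\lambda>1$.

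Start with $f_{\mu\to\nu}(+)=v_{\mu\to\nu}$. By (24) and (25), the inequalities $f_{\mu\to\nu}(+)\ge v_{\mu\to\nu}$ persist. Once an edge has been updated, its inequality holds with the additional factor $1+\eta(\lambda'-1)$. The lower bound thus grows by this factor in every round. For a link $\nu$ we have $g_\nu(+)\ge f_{\mu\to\nu}(+)$, so the perturbation of the beliefs grows exponentially. ∎

## 6. Applications to the Ising and the Edwards-Anderson model

Let $d\in\{2,3\}$ and
$$H=-\sum_ih_ix_i-\sum_{(i,j)}J_{ij}x_ix_j,\qquad x_i=\pm1,\quad|h_i|\le h.$$
Let $\beta_c$ be the critical point of the zero-field model on $\mathbb Z^d$ with $J_{ij}=1$.

### 6.1. The Ising model

**Corollary 1.** *Fix $\beta_0<\beta_c$ and $h<\infty$. All conclusions of Theorem 1 hold uniformly for $\beta\le\beta_0$, couplings $0\le J_{ij}\le1$ and fields $|h_i|\le h$.*

*Proof.* Ding, Song and Sun [13, Corollary 1.3] proved the following for a finite ferromagnet. The covariance of two spins in arbitrary fields, including infinite ones, is at most their correlation in zero field. Conditioning amounts to infinite fields, and the covariance is nonnegative by the FKG inequality.

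By Griffiths' inequality we may pass to the torus with $J_{ij}=1$ at $\beta_0$. Apply the Simon-Lieb inequality [20] to the cube of radius $|i-j|-1$ around $i$. Together with exponential decay on $\mathbb Z^d$ below $\beta_c$ [21], this bounds the correlation by $Ce^{-\kappa|i-j|}$. Conditional probabilities of pairs of spins are bounded below, so (2) follows. ∎

This temperature range is optimal for Theorem 1(a) when $h>0$. Take $J_{ij}=1$, $\beta\ge\beta_c$ and $L\ge8n$. By [20], the zero-field correlations satisfy $\sum_{|j|=3n}\langle x_0x_j\rangle\ge1$. So there is a vertex $j$ at distance $3n$ such that a field $\pm h$ at $j$ alone gives $x_0$ a mean of size at least $cn^{1-d}$, with the sign of the field. After four sweeps, the beliefs of the regions containing $0$ do not yet depend on that field. They cannot be exponentially accurate for both signs.

Corollary 1 also constrains the predicted transition. Consider the homogeneous zero-field model on $R(n,n/2)$. Let $\beta_c(n)$ be the supremum of the inverse temperatures up to which, for all admissible $L$, the paramagnetic solution continues from $\beta=0$ with positive definite Hessian. The iteration preserves spin-flip symmetry, so $\omega^*$ is this solution. Theorem 1(c) gives
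$$\liminf_{n\to\infty}\beta_c(n)\ge\beta_c .$$
Thus no spurious instability of the paramagnetic solution persists above the true critical temperature as the regions grow. We do not prove the reverse inequality.

### 6.2. The Edwards-Anderson model

Let $\mu_d\le2d-1$ be the connective constant of $\mathbb Z^d$.

**Corollary 2.** *Fix $h<\infty$ and $\beta_0$ with $\mu_d\tanh\beta_0<1$. All conclusions of Theorem 1 hold uniformly for $\beta\le\beta_0$ and every realization of couplings $|J_{ij}|\le1$ and fields $|h_i|\le h$.*

*Proof.* By Weitz's construction [11], any conditional marginal of $x_i$ equals the root marginal on the tree of self-avoiding walks from $i$, with some leaves pinned. Let $D=|i-j|$. Changing the pinned value of $x_j$ alters this tree only at depths at least $D$. It changes each cavity field at depth $D-1$ by at most a constant.

The derivative of the cavity recursion along an edge is at most $\tanh\beta$ in absolute value. The field at the root therefore changes by at most $C(\tanh\beta)^{D-1}$ times the number of self-avoiding walks of length $D-1$. This decays exponentially in $D$, which gives (2). ∎

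## 7. Conclusion

For large half-overlapping regions in two and three dimensions, strong spatial mixing makes the SGBP iteration converge without damping and makes $\Delta F/N$ exponentially small. No redundant equation has to be dropped; it suffices to sweep the axes in the order (11). A short correlation length does not give the same guarantee in four or more dimensions, or for cubes shifted by a fixed step in three dimensions. In particular, the model of Theorem 2(ii) is unstable on $R(n,1)$ for arbitrarily large $n$, but stable on the region graph of [4] for all large even $n$.

We have not estimated $n_0$, so Theorem 1 makes no statement about the small regions used in numerical work. The ordered phase is also outside its scope, as is the spin glass beyond the range of strong spatial mixing. A treatment of the ordered phase would be the natural route to the missing upper bound on $\beta_c(n)$.
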